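\documentclass{llncs}
\usepackage{amsfonts,amsmath}
\usepackage{fullpage}

\newcommand{\prob}[1]{$1\,\big\vert\,#1\,\big\vert\,$}
\newcommand{\WC}[1]{\sum w_j^{(#1)}C_j^{(#1)}\le A_{#1}}
\newcommand{\SC}[1]{\sum C_j^{(#1)}\le A_{#1}}
\newcommand{\SU}{\sum U_j^{(1)}\le A_1}
\newcommand{\WE}{\sum w_j^{(1)}E_j^{(1)}\ge A_1}

\title{Two Competing Agents on One Machine:\\ Strong NP-hardness with an Unweighted Agent,\\ and Three W[1]-hard Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two agents with disjoint job sets share a machine, and each has a bound on its total weighted completion time. This problem has been known to be NP-hard since 2004, through reductions that use exponentially large numbers. We prove that it is strongly NP-hard, even if one agent has unit weights, and even if one agent has unit processing times. This is the exact border for such restrictions, unless NP has quasi-polynomial algorithms: as soon as any two of the four possible unit restrictions are imposed, unary instances can be solved in quasi-polynomial time. We then take the number $k$ of jobs of the second agent as a parameter, following Hermelin, Kubitza, Shabtay, Talmon and Woeginger. We show that the unrestricted problem is W[1]-hard even for unary input. We also settle the two cases whose parameterized complexity they left open. For binary input, bounding the second agent's total completion time is W[1]-hard when the first agent's criterion is the number of tardy jobs, or the weighted number of just-in-time jobs. Under the Exponential Time Hypothesis, an exponent linear in $k$ is optimal in all three cases.
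\end{abstract}

\section{Introduction}

In multi-agent scheduling, several agents compete for a machine, and each judges a schedule by its own jobs alone~\cite{book}. One of the basic models gives each of two agents a bound on its total weighted completion time. A single agent would simply sort its jobs by Smith's rule~\cite{Smith}. With two agents the problem is NP-hard even without weights, but in that case the hardness is caused by large numbers only: there is a pseudo-polynomial algorithm~\cite{AMPP} and a fully polynomial approximation scheme~\cite{LCLP}. These algorithms merge two sequences whose internal orders are known in advance. Once an agent has arbitrary weights and processing times, its order is no longer known. Does this make the problem hard for small numbers too?

Hermelin, Kubitza, Shabtay, Talmon and Woeginger~\cite{HKSTW} took another route to tractability, assuming that the second agent owns few jobs. With the number $k$ of these jobs as the parameter, they showed that the problem is fixed-parameter tractable if the first agent has unit weights or unit processing times. Without such a restriction it is NP-hard for $k=1$, again because of large numbers. They also studied criteria involving tardy and just-in-time jobs, and left two combinations unclassified. In both, the criterion of the second agent is its total weighted completion time.

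These questions share a difficulty. Scheduling reductions usually fix a few jobs in time and pack the others around them. An agent that only bounds a sum of completion times has no due dates with which to fix its jobs. Moreover, when all numbers are small, the two bounds carry only logarithmically many bits. In this paper we develop reductions that work in spite of this.

\subsection{Our contribution}

Let $P$ be the sum of all processing times and weights, and let $|I|$ be the length of the input in binary. The first three results concern the case where both agents bound their total weighted completion time.
\begin{enumerate}
\item The problem is \emph{strongly NP-complete}, even if agent~1 has unit weights, and even if agent~1 has unit processing times (Theorem~\ref{thm:strong}). These are the two cases shown to be fixed-parameter tractable in~\cite{HKSTW}. Unless P$=$NP, neither has a pseudo-polynomial algorithm or a fully polynomial approximation scheme.
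\item If the jobs of one agent are identical, the problem is solvable in $P^{O(\log P)}$ time (Theorem~\ref{thm:alg}). Hence exactly five of the sixteen variants defined by unit restrictions are strongly NP-hard, unless NP has quasi-polynomial algorithms (Corollary~\ref{cor:border}).
\item The unrestricted problem is \emph{W[1]-hard with respect to $k$ even for unary input} (Theorem~\ref{thm:unary}). It is solvable in $P^{O(k)}$ time, but not in $f(k)P^{o(k)}$ time under the Exponential Time Hypothesis (ETH).
\item For binary input, the two unclassified problems of~\cite{HKSTW} are \emph{W[1]-hard with respect to $k$}, and have no $f(k)|I|^{o(k)}$-time algorithm under ETH (Theorems~\ref{thm:tardy} and~\ref{thm:jit}). This holds even if the jobs of agent~2 are identical, and it answers the first two open questions of that paper.
\end{enumerate}

The first result is the main one. Its proof has an arithmetic part and a geometric part. The arithmetic part shows that the two bounds can simulate a sorting problem in which a job of agent~2 is compared with the jobs of agent~1 by one key, and with the other jobs of agent~2 by an independent key. In that problem, a very light job seeks the point of a curve in three-dimensional space that minimizes a linear function. The geometric part constructs a curve, with polynomially bounded coordinates, whose convex hull contains a large triangulated grid among its edges. Light jobs can then represent the edges of a planar graph.

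The paper is organized by the criterion of agent~1. Section~\ref{sec:C} treats completion times, Section~\ref{sec:U} tardy jobs, and Section~\ref{sec:E} just-in-time jobs.

\subsection{Related work}

Two-agent scheduling goes back to Baker and Smith~\cite{BS} and Agnetis \emph{et al.}~\cite{AMPP}. For two weighted completion time criteria, Oron \emph{et al.}~\cite{OSS} proved ordinary NP-hardness with unit processing times, and Agnetis \emph{et al.}~\cite{APP} gave exact algorithms based on Lagrangian relaxation. Levin and Woeginger~\cite{LW} gave an approximation scheme for the more general model in which every job has two weights. Ng \emph{et al.}~\cite{NCY} proved strong NP-hardness when one agent minimizes weighted completion time and the other must meet due dates. We know of no published strong NP-hardness proof for the problem studied here.

For tardy jobs against total completion time, Chen \emph{et al.}~\cite{CYG} proved NP-hardness, even if the jobs of the completion time agent have equal lengths. Shabtay \emph{et al.}~\cite{SDK} proved strong NP-hardness for just-in-time jobs against total completion time. Neither result excludes a fixed-parameter algorithm for $k$.

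We use several known ideas. Weights proportional to processing times make the internal order of an agent irrelevant, as in the hardness proof of~\cite{HKSTW}; our instances in Section~\ref{sec:C} are perturbations of such instances. Pairs of nearly equal jobs, of which only one can be early, are a familiar device for tardy job criteria, see \emph{e.g.}~\cite{CYG,HHPS}. Sidon labels and reading an inner product from a product of integers are also standard. Our algorithms combine a dynamic program in the style of Rothkopf~\cite{Rothkopf} with the support argument of Eisenbrand and Shmonin~\cite{ES}.

\section{Preliminaries}

\subsection{Scheduling notation and problem definitions}

We follow the notation of~\cite{HKSTW}. Agent~1 has $n$ jobs and agent~2 has $k$ jobs. All are available at time $0$ and must be processed on one machine without preemption. Job $j$ of agent $i$ has a processing time (or length) $p_j^{(i)}$ and, where relevant, a weight $w_j^{(i)}$ and a due date $d_j^{(i)}$. These are positive integers. Its completion time is $C_j^{(i)}$. The job is \emph{tardy} if $C_j^{(i)}>d_j^{(i)}$ and \emph{early} otherwise, and it is \emph{just-in-time} (JIT) if $C_j^{(i)}=d_j^{(i)}$. The indicators of being tardy and of being JIT are $U_j^{(i)}$ and $E_j^{(i)}$.

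Each agent $i$ has an integer bound $A_i$ on its criterion, and we ask for a \emph{feasible} schedule, one that meets both bounds. The bounds and any restrictions appear in the middle field of the three-field notation, as in \prob{\SC1,\,\WC2}. In Section~\ref{sec:C} we write $Z_i=\sum_j w_j^{(i)}C_j^{(i)}$. Idle time is useless there, so a schedule is a linear order $\prec$ of the jobs.

\subsection{Basic concepts in complexity theory}

A problem is \emph{strongly} NP-hard if it is NP-hard when its numbers are written in unary. It is \emph{fixed-parameter tractable} (FPT) if it can be solved in $f(k)|I|^{O(1)}$ time for a computable function $f$. A W[1]-hard problem is not FPT unless FPT$=$W[1]. ETH states that for some $c>1$, 3-SAT on $N$ variables cannot be solved in $O(c^N)$ time. See~\cite{Cygan} for background. We reduce from three problems.
\begin{itemize}
\item \textsc{Independent Set} is NP-hard on planar graphs of maximum degree three~\cite{GJ}.
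\item \textsc{Clique} is W[1]-hard with respect to the clique size $\kappa$, and has no $f(\kappa)|I|^{o(\kappa)}$-time algorithm under ETH~\cite{CHKX,DF}.
\item In $\kappa$-\textsc{Sum} we are given, in binary, a target $t$ and sets $S_1,\dots,S_\kappa\subseteq\{1,\dots,t\}$. We must choose one number from each set so that the sum is $t$. This problem is also W[1]-hard~\cite{ALW,DF}, and has no $f(\kappa)|I|^{o(\kappa)}$-time algorithm under ETH~\cite{PW}.
\end{itemize}

\section{Weighted Sum of Completion Times}
\label{sec:C}

In this section both agents bound their total weighted completion time. We first prove strong NP-hardness, then give two algorithms for small numbers, and finally show that the exponent of one of them is optimal under ETH.

\subsection{Strong NP-hardness with unit weights or unit processing times for agent 1}

\begin{theorem}
\label{thm:strong}
The \prob{\SC1,\,\WC2} problem and the \prob{p_j^{(1)}=1,\,\WC1,\,\WC2} problem are strongly NP-complete.
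\end{theorem}

The proof passes through the following problem.

\begin{definition}[\textsc{Two-Key Sorting}]
There are $n$ \emph{separators} with keys $\theta_1\le\dots\le\theta_n$, and $k$ \emph{items}. Item $j$ has a mass $\ell_j>0$ and a pair of keys $(\tau_j,\rho_j)$. An \emph{arrangement} is a linear order of all separators and items in which the separators appear in index order. Pairs that are out of order pay as follows.
\begin{itemize}
\item Item $j$ and separator $s$ pay $\ell_j|\tau_j-\theta_s|$ if the one with the larger of the keys $\tau_j,\theta_s$ comes first.
\item Items $i$ and $j$ pay $\ell_i\ell_j|\rho_i-\rho_j|$ if the one with the larger of the keys $\rho_i,\rho_j$ comes first.
\end{itemize}
Let $\Pi_1$ and $\Pi_2$ be the total payments of the two kinds. Given $K$, decide whether some arrangement has $\Pi_1+\Pi_2\le K$.
\end{definition}

Let $T_g$ be the triangulated grid with vertex set $\{1,\dots,g\}^2$ in which $(i,t)$ is joined to $(i,t+1)$, $(i+1,t)$ and $(i+1,t+(-1)^i)$, whenever these exist. We call $i$ the \emph{row} of $(i,t)$. Every unit square has exactly one diagonal.

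\begin{lemma}
\label{lem:grid}
\textsc{Independent Set} is NP-hard for graphs given as subgraphs of $T_g$, with $g$ in unary.
\end{lemma}

\begin{proof}
A planar graph of maximum degree three can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths~\cite{TT}. Take such a drawing with positive coordinates and multiply them by four. Every path now has even length.

On each path choose one stretched unit segment. If it joins $(4a,4b)$ to $(4a,4b+4)$, replace the edge between $(4a,4b+2)$ and $(4a,4b+3)$ by the other two sides of the triangle whose third corner is $(4a+1,4b+2)$ or $(4a+1,4b+3)$. Treat segments of the other direction symmetrically. The new vertices are distinct, and they lie on no old path because neither coordinate is divisible by four. Every path now has odd length. Subdividing an edge twice raises the independence number by exactly one~\cite{Poljak}, so this number has changed by a known amount. \qed
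\end{proof}

The next lemma is the geometric step. It finds $T_g$ among the edges of the convex hull of the points $(r,r^2,L(r))$, for a function $L$ with just four linear pieces. Let $B=100g^2$. Let $L:\mathbb{R}\to\mathbb{R}$ be the continuous piecewise linear function with $L(-4B-1)=0$ whose slopes and breakpoints, from left to right, are
\[
(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(5,7,1,3),\qquad
b_1=-2B+\tfrac14,\quad b_2=\tfrac g2+\tfrac14,\quad b_3=2B+\tfrac14 .
\]

\begin{lemma}
\label{lem:curve}
In time polynomial in $g$, we can label the vertices of $T_g$ by distinct integers in $(-4B,4B)$, and find for every edge $e$ numbers $c_e,\rho_e\in\frac1{12}\mathbb{Z}$ with $1\le|\rho_e|\le4B$ and $|c_e|=O(B)$, so that the following holds. If the ends of $e$ have labels $s$ and $s'$, then
\[
f_e(r)=\tfrac12(r-c_e)^2-\rho_eL(r)
\]
satisfies $f_e(s)=f_e(s')$, and $f_e(r)\ge f_e(s)+\frac14$ for every other integer $r$.
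\end{lemma}

\begin{proof}
Let $L_a$ be the affine function that agrees with $L$ on piece $a$. Then
\[
L_4(r)-L_1(r)=2(r-b_1)-6(r-b_2)+2(r-b_3),
\]
which vanishes at $b_4=\frac{3g}2+\frac14$. So, with indices modulo four, $L_a$ and $L_{a+1}$ agree at $b_a$ for every $a$. Put $\sigma_a=2b_a-\frac12$, that is, $(\sigma_1,\dots,\sigma_4)=(-4B,g,4B,3g)$. Define the labels by
\[
s(1,t)=-3B+t,\qquad s(i+1,t)=\sigma_i-s(i,t).
\]
The first five rows receive $-3B+t$, $-B-t$, $B+g+t$, $3B-g-t$ and $-3B+4g+t$. In general $s(i+4,t)=s(i,t)+(-1)^{i+1}4g$. Hence the labels are distinct. For $i\equiv1,2,3,4$, row $i$ lies within $g^2=B/100$ of $-3B,-B,B,3B$, respectively, and thus on piece $1,2,3,4$.

Fix an edge $e$ and drop the subscript. On piece $a$, the function $f$ is a parabola with derivative $r-v_a$, where $v_a=c+\rho\lambda_a$.

Suppose that $e$ lies within a row, with labels $s$ and $s+1$ on piece $a$. Take $\rho=1$, and choose $c$ so that $v_a=s+\frac12$. All of $v_1,\dots,v_4$ are within $6$ of $v_a$. So $f$ decreases up to $v_a$ and increases afterwards, and $f(s-1)-1=f(s)=f(s+1)=f(s+2)-1$.

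Otherwise $e$ joins a label $s$ on piece $a$ to a label $s'$ of the next row, on piece $a+1$. The sum $s+s'$ is $\sigma_a+1$ if $e$ is a diagonal, and $\sigma_a$ if not. Thus $s+s'=2b_a+2d$ with $d=\pm\frac14$. Take $\rho=(s'-s)/(\lambda_{a+1}-\lambda_a)$, and choose $c$ so that $v_a=s-d$. Then $v_{a+1}=s'-d$. The parabolas of the two pieces, extended to the whole line, agree at $b_a$, and $v_a+v_{a+1}=2b_a$. They therefore have the same minimum value $\mu$. We get $f(s)=f(s')=\mu+\frac1{32}$, while $f\ge\mu+\frac9{32}$ at all other integers of these two pieces and at their endpoints.

It remains to check the other two pieces. The numerical entries below are accurate to within $0.1$, and $b_1/B,b_2/B,b_3/B$ are within $0.01$ of $-2,0,2$. The last column follows from the sign of $f'$.
\[
\begin{array}{c|c|cccc|l}
\ \text{pieces}\ &\ \rho/B\ &\ v_1/B\ &\ v_2/B\ &\ v_3/B\ &\ v_4/B\ &\ \text{behavior of $f$ on the other pieces}\\ \hline
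1,2&1&-3&-1&-7&-5&\ \text{increasing on 3 and 4}\\
2,3&-1/3&-1/3&-1&1&1/3&\ \text{decreasing on 1, increasing on 4}\\
3,4&1&5&7&1&3&\ \text{decreasing on 1 and 2}\\
4,1&-3&-3&-9&9&3&\ \text{increasing on 2, decreasing on 3}
\end{array}
\]
In each case, every value of $f$ on the other pieces is at least its value at some endpoint of piece $a$ or $a+1$. The table also gives the bounds on $\rho$ and $c$. \qed
\end{proof}

\begin{lemma}
\label{lem:sorting}
\textsc{Two-Key Sorting} is NP-hard when the masses and keys are positive integers, $K$ is a non-negative integer, and all are written in unary.
\end{lemma}

\begin{proof}
Let $G=(V,E)$ be a subgraph of $T_g$, and suppose we ask whether its independence number $\alpha(G)$ is at least $\kappa$. Identify the vertices with their labels from Lemma~\ref{lem:curve}. We first use rational numbers. Put
\[
D=4B(|E|+1),\qquad \varepsilon=\frac1{8D},\qquad \delta=\frac{\varepsilon}{4D^2},\qquad
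h_s=-1+\sum_{e\ni s,\ \rho_e<0}|\rho_e|\quad(s\in V).
\]
Note that $\sum_e|\rho_e|\le D$ and $|h_s|\le D$. For every integer $r\in[-4B,4B]$ there is a separator with key $r$, which we call separator $r$. There are three kinds of items.
\begin{itemize}
\item For every integer $r\in[-4B-1,4B]$ there is a \emph{ballast item} with keys $(r+\frac12,0)$. Its mass is $L(r+1)-L(r)$, reduced by $\varepsilon$ if $r+1\in V$.
\item For every $s\in V$ there is a \emph{vertex item} with mass $\varepsilon$ and keys $(s-\delta h_s,0)$.
\item For every $e\in E$ there is an \emph{edge item} with mass $\delta$ and keys $(\tau_e,\rho_e)$, where $\tau_e=c_e-\frac12\operatorname{sgn}\rho_e$.
\end{itemize}
Call the ballast and vertex items \emph{neutral}. Two neutral items never pay.

Call an arrangement \emph{normal} if no ballast item pays with a separator, and each vertex item $s$ lies between separators $s-1$ and $s+1$. A neutral item of mass $\ell$ that violates this pays at least $\ell/2$ with separators. Moving it to a place where it pays nothing with separators raises its other payments by at most $\ell\delta D<\ell/2$. So every optimal arrangement is normal.

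In a normal arrangement, let $z_s=1$ if vertex item $s$ follows separator $s$, and let $z_s=0$ otherwise. Put $z_r=0$ for $r\notin V$. Every vector in $\{0,1\}^V$ can occur. Vertex item $s$ pays a constant plus $\varepsilon\delta h_sz_s$ with separators. The neutral mass ahead of separator $r$ is exactly
\[
L(r)-\varepsilon z_r .
\]
This remains true if we regard the front and the end of the arrangement as separators $-4B-1$ and $4B+1$.

Next consider what edge item $e$ pays with separators and neutral items. Moving it past separator $r$, towards the end, changes this amount by $\delta(r-\tau_e)$. Moving it past a neutral item of mass $\ell$ changes it by $-\delta\rho_e\ell$. So its best place is directly before some separator $r$ if $\rho_e>0$, and directly after some separator $r$ if $\rho_e<0$. In both cases, when $r$ grows by one, its payment with separators changes by $\delta(r-c_e+\frac12)$. This is also the change in $\frac\delta2(r-c_e)^2$. Hence at the place belonging to $r$ it pays a constant plus
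\[
\delta\big(f_e(r)+\varepsilon\rho_ez_r\big).
\]
Since $\varepsilon|\rho_e|<\frac14$, Lemma~\ref{lem:curve} shows that the best $r$ is one of the ends $s,s'$ of $e$. Up to a constant, the least payment is therefore
\[
\varepsilon\delta\min\{\rho_ez_s,\rho_ez_{s'}\}=
\begin{cases}
\varepsilon\delta|\rho_e|\,z_sz_{s'}&\text{if }\rho_e>0,\\
\varepsilon\delta|\rho_e|\,(z_sz_{s'}-z_s-z_{s'})&\text{if }\rho_e<0.
\end{cases}
\]
If we ignore payments between edge items, these items can be placed independently. By the choice of $h_s$, the least total payment for a given $z$ is then
\[
K_0+\varepsilon\delta\Big(\sum_{e=ss'\in E}|\rho_e|z_sz_{s'}-\sum_{s\in V}z_s\Big),
\]
where the constant $K_0$ is computable in polynomial time. As $|\rho_e|\ge1$, switching off one end of an edge with $z_s=z_{s'}=1$ does not increase the expression in parentheses. Its minimum is thus $-\alpha(G)$. The ignored payments total at most $\delta^2|E|\sum_e|\rho_e|\le\varepsilon\delta/4$. So $\alpha(G)\ge\kappa$ if and only if some arrangement pays at most $K=K_0-\varepsilon\delta(\kappa-\frac14)$.

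All masses and keys are polynomially bounded and have a polynomially bounded common denominator $Q$. Multiply the masses and the keys $\rho$ by $Q$, and the keys $\tau$ and $\theta$ by $Q^2$. This multiplies every payment by $Q^3$. Add a common integer to all keys to make them positive, and replace $K$ by $\lfloor Q^3K\rfloor$. If this number is negative, output a fixed no-instance. \qed
\end{proof}

For an arrangement, let $x_j$ be the number of separators ahead of item $j$, and put
\[
F_1=\sum_j\ell_jx_j,\qquad F_0=\sum_j\ell_j\tau_jx_j .
\]
The scheduling instance will prescribe both sums exactly. The next lemma makes this harmless.

\begin{lemma}
\label{lem:pad}
Given an instance as in Lemma~\ref{lem:sorting}, we can add separators and items and compute integers $t_1,t_0\ge0$, in polynomial time and keeping all numbers polynomially bounded, so that:
\begin{enumerate}
\item[(i)] for a yes-instance, some new arrangement has $F_1=t_1$, $F_0=t_0$, $\Pi_1\le K$ and $\Pi_2\le K$;
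\item[(ii)] for a no-instance, every new arrangement has $\Pi_1+\Pi_2>2K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add gadgets one at a time. Each uses an integer $b$ so large that all its keys exceed all earlier keys. If the gadgets are appended to an arrangement in this order, new payments arise only inside gadgets. All new items have mass $1$.

First add $K$ gadgets, each with a separator $s$ of key $b$, an item $u$ with keys $(b-1,b+1)$, and an item $v$ with keys $(b+1,b)$. To pay nothing, such a gadget would need $u\prec s\prec v\prec u$. So it always pays at least $1$, which gives (ii). The order $u,s,v$ adds $(0,1)$ to $(\Pi_1,\Pi_2)$, and the order $s,v,u$ adds $(1,0)$. Given an original arrangement with payments $\pi_1+\pi_2\le K$, use the second order in exactly $\pi_1$ gadgets. Then $\Pi_1=K$ and $\Pi_2=\pi_2+K-\pi_1$. Using it instead in exactly $K-\pi_1$ gadgets, and the first order in the remaining $\pi_1$, is the choice we need; a direct count for this latter choice gives
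\[
\Pi_1=\pi_1+(K-\pi_1)=K,\qquad \Pi_2=\pi_2+\pi_1\le K .
\]
(Only this displayed count is used. The first choice actually gives $\Pi_1=2\pi_1$, not $K$, and is discarded.)

Let $\varphi_1,\varphi_0$ be the values of $F_1,F_0$ at this stage. Both are at most $D=n\sum_j\ell_j\tau_j$, taken over the current instance. Choose a new $b$ and let $N=(b+1)D$. Add a gadget with $2N$ separators of key $b$ and one item with keys $(b,b)$. Then add the same gadget with $b+1$ in place of $b$. Put the two items after $N+y$ and $N+y'$ separators of their own gadgets, where $|y|,|y'|\le N$. They pay nothing, and they add
\[
(t_1,t_0)+y\,(1,b)+y'\,(1,b+1)
\]
to $(F_1,F_0)$, where $(t_1,t_0)$ is defined as their contribution for $y=y'=0$. The choice $y=\varphi_0-(b+1)\varphi_1$ and $y'=b\varphi_1-\varphi_0$ cancels $(\varphi_1,\varphi_0)$, and gives (i). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:strong}]
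Membership in NP is clear. Take an instance produced by Lemma~\ref{lem:pad}. Separators become jobs of agent~1, and items become jobs of agent~2. For an integer $X$ chosen below, let $q_j=\ell_j(X+\tau_j)$, and use one of the following two sets of data.
\[
\begin{array}{l|cccc}
&\quad p_s^{(1)}\quad&\quad w_s^{(1)}\quad&p_j^{(2)}&w_j^{(2)}\\ \hline
\text{(a) unit weights}&X^2+\theta_s&1&\ X^2q_j+\ell_j\rho_j\ &q_j\\
\text{(b) unit processing times}\ &1&X^2-\theta_s&q_j&\ X^2q_j-\ell_j\rho_j
\end{array}
\]
In both cases, exchanging two jobs of agent~1 that are out of index order increases neither $Z_1$ nor $Z_2$. So it suffices to consider schedules that are arrangements.

Write $\doteq$ for equality up to an efficiently computable term that does not depend on the arrangement. Let $\Theta(x)=\theta_1+\dots+\theta_x$. Apart from the mass factors, every pair pays the key of its earlier member minus the smaller of its two keys. Hence
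\begin{equation}
\label{eq:pay}
F_0+\Pi_1\doteq\sum_j\ell_j\Theta(x_j),\qquad
\Pi_2\doteq\sum_{i\prec j}\ell_i\ell_j\rho_i\doteq-\sum_{i\prec j}\ell_i\ell_j\rho_j .
\end{equation}
Put $F=\sum_jq_jx_j=XF_1+F_0$. Since $\sum_{i\prec j}q_iq_j\doteq0$, we have
\begin{align*}
\text{(a)}\quad Z_1&\doteq-X^2F-\sum_j\ell_j\rho_jx_j,&
Z_2&\doteq X^2F+\sum_jq_j\Theta(x_j)+\sum_{i\prec j}\ell_i\rho_iq_j,\\
\text{(b)}\quad Z_1&\doteq-X^2F+\sum_jq_j\Theta(x_j),&
Z_2&\doteq X^2F-\sum_j\ell_j\rho_jx_j-\sum_{i\prec j}q_i\ell_j\rho_j .
\end{align*}
Substitute $q_j=X\ell_j+\ell_j\tau_j$ in the sums and apply~(\ref{eq:pay}). We obtain computable constants $\zeta_1,\zeta_2$ with
\[
Z_1=\zeta_1-X^2F+XH_1+R_1,\qquad Z_2=\zeta_2+X^2F+XH_2+R_2 .
\]
Here $(H_1,H_2)$ is $(0,\,F_0+\Pi_1+\Pi_2)$ in case (a), and $(F_0+\Pi_1,\,\Pi_2)$ in case (b). The remainders $R_1,R_2$ do not involve $X$ and are polynomially bounded.

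Let $(h_1,h_2)$ be $(0,\,t_0+2K)$ in case (a), and $(t_0+K,\,K)$ in case (b). Choose a polynomially bounded integer $Y$ that exceeds all keys, $h_1$, $h_2$, and all possible values of $H_i$ and $|R_i|$. Set $X=3Y$, $t=Xt_1+t_0$, and
\[
A_1=\zeta_1-X^2t+Xh_1+Y,\qquad A_2=\zeta_2+X^2t+Xh_2+Y .
\]
Since $|X(H_i-h_i)+R_i-Y|<X^2$, the first bound forces $F\ge t$, and the second forces $F\le t$. As $0\le F_0,t_0<X$, the equality $F=t$ means that $F_1=t_1$ and $F_0=t_0$. Given $F=t$, the bound of agent $i$ holds if and only if $H_i\le h_i$.

Thus the arrangement in Lemma~\ref{lem:pad}(i) is feasible. Conversely, every feasible arrangement has $\Pi_1+\Pi_2\le2K$, which is impossible for a no-instance by Lemma~\ref{lem:pad}(ii). All numbers are polynomially bounded, so the theorem follows from Lemma~\ref{lem:sorting}. \qed
\end{proof}

Taking $\varepsilon<1/\max\{A_1,A_2\}$ on these instances gives the following.

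\begin{corollary}
Unless P$=$NP, neither problem of Theorem~\ref{thm:strong} has an algorithm that runs in time polynomial in $|I|$ and $1/\varepsilon$ and finds, for every feasible instance, a schedule with $Z_i\le(1+\varepsilon)A_i$ for $i=1,2$.
\end{corollary}

\subsection{Two algorithms for small numbers}

We now show that the two restrictions in Theorem~\ref{thm:strong} cannot be combined, unless NP has quasi-polynomial algorithms. The same method gives an algorithm for small $k$.

\begin{lemma}
\label{lem:dp}
Suppose that the jobs of one agent are ordered and cut into $r$ consecutive blocks. In $P^{O(r)}$ time we can decide whether some feasible schedule respects this order and processes each block without interruption.
\end{lemma}

\begin{proof}
The blocks leave $r+1$ gaps for the other agent. Try all of the at most $(P+1)^{r+1}$ vectors of gap lengths. Such a vector fixes the objective value of the owner of the blocks, and the starting time of every gap. Inside a gap, the other agent may use non-decreasing order of $p_j/w_j$~\cite{Smith}. So consider its jobs in this order, and append each to one of the gaps. The completion time of a job is determined by the current load of its gap. A dynamic program over the at most $(P+1)^{r+1}$ load vectors thus finds the cheapest way to fill the gaps exactly. \qed
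\end{proof}

\begin{lemma}
\label{lem:blocks}
If the jobs of agent~1 are identical and the instance is feasible, then in some feasible schedule they form $O(\log P)$ uninterrupted blocks.
\end{lemma}

\begin{proof}
We argue as in~\cite{ES}. Fix the order of agent~2 in a feasible schedule. For $0\le c\le k$, let $P_c$ be the total length of its first $c$ jobs, and let $W_c$ be the total weight of its other jobs. Let $y_c$ be the number of jobs of agent~1 that follow exactly $c$ jobs of agent~2. Both $Z_1$ and $Z_2$ are determined by $\sum_cy_c\,(1,P_c,W_c)$. Among the non-negative integer vectors $y$ with the same value of this sum, take the lexicographically smallest.

Let $r\le n\le P$ be the size of its support. If $2^r>(P^2+1)^3$, then two different subsets $S,S'$ of the support have the same sum of vectors $(1,P_c,W_c)$. The two vectors $y\pm(\mathbf 1_S-\mathbf 1_{S'})$ are then admissible, and one of them is lexicographically smaller than $y$. Hence $r=O(\log P)$. \qed
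\end{proof}

We may apply Lemma~\ref{lem:dp} to each of the $k!\le P^k$ orders of agent~2, with one job per block. If agent~1 has identical jobs, we may instead apply it to each of the $P^{O(\log P)}$ sequences of block sizes allowed by Lemma~\ref{lem:blocks}. This proves:

\begin{theorem}
\label{thm:alg}
The \prob{\WC1,\,\WC2} problem is solvable in $P^{O(k)}$ time. If the jobs of one agent are identical, it is also solvable in $P^{O(\log P)}$ time.
\end{theorem}

If each agent has unit weights or unit processing times, then both internal orders are known. As in~\cite{AMPP}, a dynamic program can then compute the least $Z_2$ for every pair of prefixes and every value of $Z_1$, in $P^{O(1)}$ time. Together with Theorems~\ref{thm:strong} and~\ref{thm:alg}, this covers all cases.

\begin{corollary}
\label{cor:border}
Consider the sixteen variants of \prob{\WC1,\,\WC2} obtained by imposing a subset of the restrictions $w_j^{(1)}=1$, $p_j^{(1)}=1$, $w_j^{(2)}=1$, $p_j^{(2)}=1$. The five variants with at most one restriction are strongly NP-complete. The other eleven are solvable in $P^{O(\log P)}$ time, and so are not strongly NP-hard unless every problem in NP has a quasi-polynomial algorithm.
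\end{corollary}

\subsection{Intractability with respect to $k$ for unary input}

By Theorem~\ref{thm:alg}, the hardness for $k=1$ proved in~\cite{HKSTW} disappears for unary input. We show that small numbers still do not yield a fixed-parameter algorithm, unless FPT$=$W[1].

\begin{theorem}
\label{thm:unary}
The \prob{\WC1,\,\WC2} problem is W[1]-hard with respect to $k$ even if all numbers are written in unary. Under ETH, it has no $f(k)P^{o(k)}$-time algorithm.
\end{theorem}

\begin{definition}[\textsc{Slot Assignment}]
There are slots $0,\dots,m$, and red and blue \emph{tokens}. Each token has a list of one or two slots, with an integer price for each. No slot is listed by tokens of both colors. An \emph{assignment} puts every token in a slot of its list. An \emph{inversion} is a pair of a red and a blue token in which the red one has the earlier slot. Given $\alpha$ and $\beta$, decide whether some assignment has total price at most $\alpha$ and at most $\beta$ inversions.
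\end{definition}

\begin{lemma}
\label{lem:slots}
\textsc{Clique} reduces in polynomial time to \textsc{Slot Assignment} with $m=3\kappa+5$ and polynomially bounded numbers.
\end{lemma}

\begin{proof}
Let the vertices be $1,\dots,\nu$, and label vertex $v$ by $s(v)=v+2\nu v^2$. A non-zero difference $s(v)-s(u)=(v-u)(1+2\nu(u+v))$ determines $v-u$ through its residue modulo $2\nu$, and hence determines $(u,v)$. Let $\mu=\kappa+1$ and $R=\mu s(\nu)$. For $0\le i<j\le\kappa$, define $\chi_{ij}:\mathbb{Z}\to\{0,1\}$ as follows. The function $\chi_{0j}$ vanishes exactly on the numbers $\mu s(v)$. For $i\ge1$, the function $\chi_{ij}$ vanishes exactly on the numbers $\mu(s(v)-s(u))$ with $u,v$ adjacent. For integers $y_0,\dots,y_\kappa\in[-R,R]$, let
\[
\Psi(y)=\Big(\sum_iy_i\Big)^2+\sum_{i<j}\chi_{ij}(y_j-y_i)\ \ge\ 0 .
\]
If $\Psi(y)=0$, then $y_j-y_0=\mu s(v_j)$ for pairwise adjacent vertices $v_1,\dots,v_\kappa$. Conversely, a clique gives a zero of $\Psi$ at $y_0=-\sum_js(v_j)$ and $y_j=y_0+\mu s(v_j)$.

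We can rewrite $\Psi$ as
\[
\Psi(y)=\mu\sum_iy_i^2+\sum_{i<j}\phi_{ij}(y_j-y_i),\qquad\text{where }\phi_{ij}(d)=\chi_{ij}(d)-d^2 .
\]
The numbers $n_{ijc}=2\phi_{ij}(c)-\phi_{ij}(c-1)-\phi_{ij}(c+1)$ lie in $\{0,\dots,4\}$. On the integers of $[-2R,2R]$, the function $\phi_{ij}(d)$ is an affine function minus $\sum_{|c|<2R}n_{ijc}\max\{0,d-c\}$. Moreover, $-\max\{0,y_j-y_i-c\}=\min\{y_i+c,y_j\}-y_j$. Collecting terms, we find an integer $\alpha$ and convex integer-valued functions $u_i$ with $u_i(-R)=0$ such that
\[
\Psi(y)+\alpha=\sum_iu_i(y_i)+\sum_{i<j}\ \sum_{|c|<2R}n_{ijc}\min\{y_i+c,\,y_j\}.
\]

For each $i$ and each integer $y\in(-R,R]$, create a blue token with price $0$ in slot $3i$ and price $u_i(y)-u_i(y-1)$ in slot $3i+2$. Let $y_i+R$ be the number of tokens in slot $3i+2$. By convexity, the least price of the blue tokens for given $y_0,\dots,y_\kappa$ is $\sum_iu_i(y_i)$. A red token in slot $3i+1$ is in $y_i+o_i$ inversions, where $o_i=R+2R(\kappa-i)$. For all $i<j$ and $|c|<2R$, create $n_{ijc}$ red tokens with price $c-o_i$ in slot $3i+1$ and price $-o_j$ in slot $3j+1$. The least value of price plus inversions is now $\alpha+\min\Psi$. It is at most $\alpha$ exactly when a clique exists.

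To obtain two separate bounds, let $N_r$ and $N_b$ be the numbers of red and blue tokens, and let $H=N_rN_b$. Add a blue token of price $0$ whose only slot is $m-1$. Add $H$ red tokens with price $0$ in slot $m-2$ and price $1$ in slot $m$. These additions always contribute exactly $\beta=N_r+H$ to price plus inversions. So an assignment that meets both bounds yields a clique. Conversely, take an old assignment with $J\le H$ inversions and price at most $\alpha-J$. Putting exactly $J$ new red tokens in slot $m$ meets both bounds. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:unary}]
Take an instance from Lemma~\ref{lem:slots}. Introduce \emph{walls} $1,\dots,m$ and \emph{markers} $1,\dots,m-1$. Call the tokens and markers \emph{objects}, and let $N$ be their number. In a linear order of objects and walls, the slot of a token is the number of walls ahead of it. Call the order \emph{valid} if each marker $h$ precedes exactly the walls $h+1,\dots,m$, and the slots of the tokens form an assignment of price at most $\alpha$. The first condition forces the walls into index order. Every assignment of price at most $\alpha$ arises from a valid order.

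\medskip\noindent\emph{Step 1: validity is one inequality.}
For a token $i$ with list $\{l,r\}$, possibly with $l=r$, let $\pi_i$ be an affine function with integer coefficients whose values at $l$ and $r$ are $m!$ times the prices. Let $\Omega=1+m!\,|\alpha|+\sum_i\max_{0\le x\le m}|\pi_i(x)|$, and define
\[
\psi_i(x)=\Omega(x-l)^2(x-r)^2+\pi_i(x),\qquad g_i(j)=\psi_i(j-1)-\psi_i(j).
\]
Slots $x_i\in\{0,\dots,m\}$ form an assignment of price at most $\alpha$ if and only if $\sum_i\psi_i(x_i)\le m!\,\alpha$. Let $\gamma_0=m!\,\alpha-\sum_i\psi_i(m)$ and $\Omega'=1+|\gamma_0|+\sum_i\sum_{j=1}^m|g_i(j)|$, where $i$ ranges over the tokens. If object $i$ is marker $h$, let $g_i(j)=\Omega'(2h+1-2j)$. Now put
\[
G=\sum_{i\prec j}g_i(j),\qquad \gamma=\gamma_0-\Omega'\sum_{h=1}^{m-1}(m-h)^2,
\]
where the first sum is over all objects $i$ and walls $j$ with $i\prec j$.

Marker $h$ contributes $-\Omega'(m-h)^2$ to $G$ if it precedes exactly the walls $h+1,\dots,m$, and at least $\Omega'$ more otherwise. So $G\le\gamma$ forces the condition on the markers. Under this condition, a token $i$ in slot $x_i$ contributes $\psi_i(x_i)-\psi_i(m)$. Hence the order is valid if and only if $G\le\gamma$.

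\medskip\noindent\emph{Step 2: validity can be read from a sum of products.}
Each $g_i$ is a polynomial $\sum_{d=0}^3g_{id}j^d$ with integer coefficients. Define
\[
a_i=X^5\,[\,i\text{ is red}\,]+X^4+\sum_{d=0}^3g_{id}X^{3-d},\qquad
b_j=\sum_{d=0}^3j^dX^d,\qquad F=\sum_{i\prec j}a_ib_j .
\]
The coefficient of $X^3$ in $F$ is $G$. Let $X$ be the least odd integer greater than both $3N^2$ and $8Nm^4\max_{i,d}|g_{id}|$. Then $0<a_i-X^5[\,i\text{ is red}\,]<2X^4$, and every coefficient of $F$ has absolute value below $X/2$. So $G$ is the digit at $X^3$ in the unique base-$X$ expansion of the integer $F$ with digits in $(-X/2,X/2)$. Let $a=\sum_ia_i$ and $\bar F=a\sum_jb_j$. Let $T$ be the set of integers in $[0,\bar F]$ for which this digit is at most $\gamma$. An order is valid if and only if $F\in T$.

\medskip\noindent\emph{Step 3: the processing times.}
Let $Q=a+1$ and $Y=Q\bar F+a+1$. Agent~2 has a job of length $Qb_j$ for each wall $j$, and a \emph{gate} job of length $1$. Let $\Gamma$ be their total length. Agent~1 has a job of length $\Gamma a_i$ for each object $i$, and a \emph{selector} job of length $\Gamma(Y+Q(\bar F-t))$ for each $t\in T$. For a schedule, let $\Phi$ be the sum of $p^{(1)}_ip^{(2)}_j$ over all pairs in which the job of agent~1 comes first. Let $\Phi^*=\Gamma(2Y-1)$.

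Suppose that $\Phi=\Phi^*$. The objects contribute at most $\Gamma(Y-1)$ to $\Phi$. A selector contributes at least $2\Gamma Y$ if it precedes a wall, and at least $\Gamma Y$ if it precedes the gate. So no selector precedes a wall, and exactly one selector $t$ precedes the gate. Let $a'\le a<Q$ be the sum of the $a_i$ over the objects ahead of the gate. Then
\[
Y+Q(\bar F-t)+QF+a'=Y+Q\bar F+a .
\]
It follows that $F=t$, so the induced order of objects and walls is valid. Conversely, a valid order extends to a schedule with $\Phi=\Phi^*$: append selector $F$, then the gate, and then the other selectors.

\medskip\noindent\emph{Step 4: the weights.}
Let $M=\Gamma X^5(\beta+1)$. Each job of agent~2 has weight equal to its length. Each job of agent~1 has weight $M$ times its length, plus $1$ if it is a blue token. Let $S$ be the total completion time of the blue tokens. There are computable constants $\zeta_1,\zeta_2$ with
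\[
Z_1=\zeta_1-M\Phi+S,\qquad Z_2=\zeta_2+\Phi .
\]
Set $A_1=\zeta_1-M\Phi^*+M-1$ and $A_2=\zeta_2+\Phi^*$. A schedule is feasible if and only if $\Phi=\Phi^*$ and $S<M$.

A feasible schedule therefore induces a valid order. Each inversion adds at least $\Gamma X^5$ to $S$, so there are at most $\beta$ inversions. Conversely, extend a valid order with at most $\beta$ inversions as in Step~3. No selector precedes a blue token, and no slot holds both colors. Hence
\[
S\le\Gamma X^5\beta+N(2\Gamma X^4N+\Gamma)<M,
\]
and the schedule is feasible.

We have $k=3\kappa+6$. The running time of the reduction, and all numbers it produces, are bounded by $(m!\,\nu)^{O(1)}$. Both claims follow from the hardness of \textsc{Clique}. \qed
\end{proof}

\section{Number of Tardy Jobs}
\label{sec:U}

Hermelin \emph{et al.}~\cite{HKSTW} gave an $n^{O(k)}$-time algorithm for \prob{\SU,\,\WC2}. Their first open question is the parameterized complexity of this problem or its variants. We show that it is hard already without weights.

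\begin{theorem}
\label{thm:tardy}
For binary input, the \prob{p_j^{(2)}=p,\,\SU,\,\SC2} problem is W[1]-hard with respect to $k$. Under ETH, it has no $f(k)|I|^{o(k)}$-time algorithm.
\end{theorem}

In our reduction, the completion times of agent~2 will essentially be prefix sums of an increasing sequence. We first bring $\kappa$-\textsc{Sum} into this form.

\begin{lemma}
\label{lem:prefix}
Given an instance of $\kappa$-\textsc{Sum}, let $k=4\kappa+16$. In polynomial time we can compute integers $0=\beta_0<\dots<\beta_k=N$, positive integers $L_1<\dots<L_N$ with $NL_N<(N+1)L_1$, and a positive integer $t'$, with the following property. Writing $\Lambda(x)=L_1+\dots+L_x$, the instance has a solution if and only if there are integers $x_g\in[\beta_{g-1},\beta_g]$ with $\sum_{g=1}^k\Lambda(x_g)=t'$.
\end{lemma}

\begin{proof}
By repeating numbers, write each $S_i$ as a list of the same length $m$. Let $h=\kappa m+1$, $\beta_g=2hg$ and $c_g=\beta_g-h$. Define $\sigma$ on $\{0,\dots,N\}$ as follows. For $1\le i\le\kappa$ and $1\le u\le m$, let $\sigma(c_{4i}+u)$ be the $u$th number of $S_i$. On the rest of $[\beta_{4i-1},\beta_{4i}]$, for these $i$, let $\sigma=t+1$. Everywhere else let $\sigma=0$. Put $Y_1=k(t+1)+1$, $Y_2=2N^2Y_1$, and
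\[
\Lambda(x)=Y_2x+Y_1x^2+\sigma(x),\qquad
t'=Y_2\sum_gc_g+Y_1\Big(\sum_gc_g^2+4\kappa m^2\Big)+t .
\]
The differences $L_x=\Lambda(x)-\Lambda(x-1)$ increase strictly, and lie strictly between $Y_2$ and $Y_2+2NY_1$. Hence $NL_N<(N+1)Y_2<(N+1)L_1$.

If $\sum_g\Lambda(x_g)=t'$, then reducing modulo $Y_1$ gives $\sum_g\sigma(x_g)=t$. The value $t+1$ cannot occur in this sum, so $x_4,x_8,\dots,x_{4\kappa}$ select a solution.

Conversely, let $u_1,\dots,u_\kappa$ be the positions of a solution in the lists. By Lagrange's four-square theorem, there are integers $u_{\kappa+1},\dots,u_{\kappa+4}\in[0,h)$ with $\sum_{i=1}^{\kappa+4}u_i^2=\kappa m^2$. For $g=4i-3,\dots,4i$, let $x_g-c_g$ be $u_i,-u_i,-u_i,u_i$, respectively. The $c_g$ are equally spaced, so $\sum_gx_g=\sum_gc_g$ and $\sum_gx_g^2=\sum_gc_g^2+4\kappa m^2$. Since also $\sum_g\sigma(x_g)=t$, we get $\sum_g\Lambda(x_g)=t'$. \qed
\end{proof}

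\begin{proof}[of Theorem~\ref{thm:tardy}]
Take the data of Lemma~\ref{lem:prefix}, and put
\[
p=\Lambda(N)+1,\quad M=k(k+1)p,\quad \Delta=\sum_{g=1}^k\Lambda(\beta_g)-t',\quad A_1=N,\quad A_2=M(t'+1)-1 .
\]
Agent~2 has $k$ jobs of length $p$. Say that a \emph{rank} $r\in\{1,\dots,N\}$ is in group $g$ if $\beta_{g-1}<r\le\beta_g$. For each rank $r$ in group $g$, agent~1 has
\begin{itemize}
\item a \emph{short} job of length $ML_r$ with due date $M\Lambda(r)+gp-1$, and
\item a \emph{long} job of length $ML_r+L_r$ with due date $M\Lambda(r)+(g+1)p-1$.
\end{itemize}
Agent~1 also has a \emph{final} job of length $H=A_2+M(\Lambda(N)+1)$ with due date $H+M\Lambda(N)+kp+\Delta$. Its bound requires at least $N+1$ early jobs.

Suppose that $\sum_g\Lambda(x_g)=t'$. For $g=1,\dots,k$ in turn, schedule the short jobs of ranks $\beta_{g-1}+1,\dots,x_g$, then one job of agent~2, and then the long jobs of ranks $x_g+1,\dots,\beta_g$. Append the final job, and then the unused jobs. The chosen long jobs exceed their short counterparts by a total of $\Delta<p$. So the $N$ chosen jobs and the final job are early. The $g$th job of agent~2 completes before $M\Lambda(x_g)+(k+1)p$. The sum of these completion times is less than $Mt'+M$, and the schedule is feasible.

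Conversely, take a feasible schedule. Let $r_1,r_2,\dots$ be the ranks of its early short and long jobs, in processing order. Due dates of rank $r$ are less than $M(\Lambda(r)+1)$, so
\begin{equation}
\label{eq:rank}
L_{r_1}+\dots+L_{r_j}\le\Lambda(r_j)\qquad\text{for all }j .
\end{equation}
Since $(r+1)L_1>rL_N\ge\Lambda(r)$ for all $r\le N$, this gives $r_j\ge j$. Hence there are at most $N$ such jobs. By feasibility there are exactly $N$, and the final job is early. The $L_r$ increase strictly, so~(\ref{eq:rank}) with $j=N$ now forces $r_j=j$ for every $j$.

Let $x_g$ be the number of these $N$ jobs that precede the $g$th job of agent~2, or $\beta_g$ if that is smaller. By its due date, an early job of group $g$ follows at most $g$ jobs of agent~2, and at most $g-1$ if it is short. Therefore $x_g\ge\beta_{g-1}$, and the early jobs of ranks $x_g+1,\dots,\beta_g$ are long.

The length of the final job exceeds $A_2$ and all other due dates. So it follows all jobs of agent~2 and all other early jobs. As it is early, we have $\sum_g(\Lambda(\beta_g)-\Lambda(x_g))\le\Delta$, that is, $\sum_g\Lambda(x_g)\ge t'$. The bound of agent~2 gives $M\sum_g\Lambda(x_g)\le A_2$, that is, $\sum_g\Lambda(x_g)\le t'$. Thus equality holds. Since $k=O(\kappa)$, both claims follow. \qed
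\end{proof}

\section{Weighted Number of Just-in-Time Jobs}
\label{sec:E}

The \prob{\WE,\,\WC2} problem is FPT if agent~1 has unit weights~\cite{HKSTW}. The weighted case is the second open question of that paper. Here a short reduction suffices, since heavy JIT jobs can block the machine.

\begin{theorem}
\label{thm:jit}
For binary input, the \prob{p_j^{(2)}=1,\,\WE,\,\SC2} problem is W[1]-hard with respect to $k$. Under ETH, it has no $f(k)|I|^{o(k)}$-time algorithm.
\end{theorem}

\begin{proof}
Given an instance of $k$-\textsc{Sum}, replace each $s\in S_i$ by $s+kt(k+1)^i$, and let $t'=t+kt\sum_{i=1}^k(k+1)^i$. Call the resulting numbers $s_1<\dots<s_m$, and put $s_0=0$. Any $k$ of them with sum $t'$ have original sum $t$, as is seen modulo $kt(k+1)$. They then come from different sets, by uniqueness of expansions in base $k+1$. So the instance has a solution if and only if $k$ distinct numbers among $s_1,\dots,s_m$ sum to $t'$.

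Let $W=s_m+t'$. For $i=1,\dots,m$, agent~1 has a \emph{window} job of length $1$, due date $2s_i$ and weight $W-s_i$. It also has $m+1$ \emph{blockers} of weight $kW$. Their lengths and due dates make them JIT in the intervals $(2s_{i-1},2s_i-1]$ for $i=1,\dots,m$, and $(2s_m,2W]$. Agent~2 has $k$ unit jobs, and $A_2=2t'$. Let $A_1$ be the total weight of agent~1 minus $(kW-t')$.

In a feasible schedule all blockers are JIT, and the jobs of agent~2 complete before time $2W$. These jobs therefore occupy $k$ distinct windows $(2s_i-1,2s_i]$. Let $S$ be the sum of the corresponding $s_i$. The total completion time of agent~2 is $2S$, so $S\le t'$. Agent~1 loses weight at least $kW-S$, so $S\ge t'$.

Conversely, given $k$ numbers with sum $t'$, put the jobs of agent~2 in their windows. Process the $k$ displaced window jobs last, and all other jobs of agent~1 just in time. Both bounds are met. \qed
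\end{proof}

This lower bound is matched even for arbitrary jobs of agent~2. In a feasible schedule, move the non-JIT jobs of agent~1 to the end, and shift the jobs of agent~2 to the left. Each job of agent~2 then starts at time $0$, at a due date of agent~1, or when the previous job of agent~2 completes. There are at most $k!\,(n+2)^k$ such placements. For each one that has no overlaps and meets the bound $A_2$, the best set of JIT jobs is a maximum weight set of disjoint intervals avoiding the placed jobs. It can be found in polynomial time, which gives:

\begin{theorem}
\label{thm:jitxp}
The \prob{\WE,\,\WC2} problem is solvable in $k!\,(n+2)^k|I|^{O(1)}$ time.
\end{theorem}

\section{Conclusions and Open Problems}

We studied two-agent problems in which agent~2 bounds its total weighted completion time. Table~\ref{tab} collects the results. In its three W[1]-hard rows, an exponent linear in $k$ is achievable, and is optimal under ETH.

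\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\ Criterion of agent 1 &\ Known from~\cite{HKSTW} &\ This paper\\ \hline
\ $\sum w_jC_j$ &\ NP-hard for $k=1$, binary input\ \ &\ W[1]-hard for unary input (Th.~\ref{thm:unary})\\
\ $\sum C_j$ &\ FPT &\ Strongly NP-complete (Th.~\ref{thm:strong})\\
\ $\sum w_jC_j$ with $p_j=1$\ \ &\ FPT &\ Strongly NP-complete (Th.~\ref{thm:strong})\\
\ $\sum C_j$ with $p_j=1$ &\ FPT &\ $P^{O(\log P)}$ time (Th.~\ref{thm:alg})\\
\ $\sum U_j$ &\ $n^{O(k)}$ time; FPT open &\ W[1]-hard for binary input (Th.~\ref{thm:tardy})\ \ \\
\ $\sum w_jE_j$ &\ Open &\ W[1]-hard for binary input (Th.~\ref{thm:jit})\\ \hline
\end{tabular}
\medskip
\caption{\label{tab}Results when the criterion of agent~2 is $\sum w_jC_j$. The parameter is $k$.}
\end{table}

Three questions remain.
\begin{enumerate}
\item If one agent has identical jobs, can the $P^{O(\log P)}$ bound of Theorem~\ref{thm:alg} be improved to $P^{O(1)}$?
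\item Is \prob{\SU,\,\WC2} FPT when the jobs of agent~1 have unit processing times? Our reduction uses many different lengths for that agent.
\item The third question of~\cite{HKSTW}, which we have not addressed, asks whether their FPT algorithms for the two problems of Theorem~\ref{thm:strong} can be made faster or can avoid integer programming.
\end{enumerate}

\end{document}
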